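# Lower bounds on the exact Maximum Entropy potential of Integrate-and-Fire networks, for all synaptic weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cofré and Cessac showed how to rewrite a spiking neural network model exactly as a Maximum Entropy model. They argued that the result has exponentially many terms for generic synaptic weights, and left open whether specially tuned weights could need few. We rule this out for the model they studied: the discrete time leaky Integrate-and-Fire network with Gaussian noise, constant stimuli and memory truncated at depth $D$. For every fully connected network of $N\ge2$ neurons, whatever its nonzero weights, the least number of monomials in an exact potential lies between $2^{cND}/8$ and $(N+1)2^{ND}$, where $c>0$ is an absolute constant. When $D$ exceeds a threshold depending only on the leak rate $\gamma$, the lower bound improves to $2^{N(D-\ell)}/(C_\gamma D)$, where $\ell$ is the half-life of the membrane potential in time steps. The exponent is thus asymptotically sharp for long memory. Similar bounds hold on every graph, in terms of in-degrees. In contrast, we construct fully connected logistic networks, with one step of memory, whose potential is exactly pairwise. All results concern exact representations, not approximations.

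## I. INTRODUCTION

The collective activity of a population of neurons is often summarized by a Maximum Entropy (MaxEnt) model. One selects products of spike variables, called monomials, and looks for the most random process in which they have the observed averages. The monomials may involve simultaneous spikes [3] or spikes at different times [4]. Such a summary is useful when the list of monomials is short.

A second description starts from the dynamics. In a neuro-mimetic model, the probability of a spike is an explicit function of the synaptic weights, the stimulus and the past activity. Cofré and Cessac [1,2] gave an exact passage from this description to the first. They attach to a network a *canonical potential*, which has the same spike statistics and the fewest possible monomials, and they compute it for a leaky Integrate-and-Fire model.

Their conclusion discusses the size of this potential. With $N$ neurons and memory depth $D$ it could have about $2^{N(D+1)}$ terms, and they argue that random weights make none of them vanish. They point out, however, that biological weights are not random. They express the hope that, in non-generic networks, many coefficients are zero or nearly so. A genericity argument cannot decide this, since it discards precisely the networks in question.

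To our knowledge, later work has not gone beyond the generic statement, which is recalled in [6]. Xu, Zhou and Cai [7] relate vanishing interactions to sparse connectivity. Merchan and Nemenman [8] show that some networks with higher order couplings are described by pairwise models, sometimes exactly. Both works concern distributions of simultaneous activity. Younes [9] and Montúfar and Rauh [10] show that a logistic unit can be tuned to control several monomial coefficients. These results suggest that cancellations are a real possibility, and none of them limits how many can occur.

We address three questions. Write $\mathcal N$ for the number of terms of the canonical potential. For now we state the answers for fully connected networks with $N\ge2$.

***Question 1:*** *Can some choice of nonzero weights and stimuli make $\mathcal N$ subexponential in the Integrate-and-Fire model of [1]?*

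It cannot. Theorem 1 gives $\mathcal N\ge 2^{cND}/8$ for all values of the parameters, with an absolute constant $c>0$.

***Question 2:*** *How much can tuning save?*

Every network satisfies $\mathcal N\le(N+1)2^{ND}$, so the generic count in [1] needs a correction. Let $\ell$ be the least positive integer with $\gamma^\ell<1/2$, where $\gamma$ is the leak rate. For $D\ge D_\gamma$, Theorem 2 gives
$$
\frac{2^{N(D-\ell)}}{C_\gamma D}\ \le\ \mathcal N\ \le\ (N+1)\,2^{ND}.
$$
Up to polynomial factors, tuning therefore saves no more than one membrane half-life of memory. Even this loss disappears when the total synaptic input to each neuron is bounded relative to the noise and $D$ is at least a suitable multiple of $\log(ND)$ (Theorem 3).

***Question 3:*** *Is this rigidity shared by all neuro-mimetic models?*

It is not. With a logistic nonlinearity and $D=1$, Theorem 4 gives a fully connected network of any size whose potential is exactly pairwise.

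Section II fixes the notation and expresses coefficients as finite differences. Section III contains the main step: on suitable intervals, an $m$-fold difference of the Gaussian log-odds has $O(m)$ zeros, uniformly in its steps. Section IV applies this to the Integrate-and-Fire model. Section V treats the logistic network and concludes.

## II. SETTING

We write $\omega_j(n)=1$ if neuron $j\in\{1,\dots,N\}$ fires at time $n$, and $\omega_j(n)=0$ otherwise. A *site* is a pair $(j,n)$ and a *mask* is a finite set $A$ of sites. The monomial of $A$ is $m_A=\prod_{(j,n)\in A}\omega_j(n)$. A *potential* of memory $D$ is a real function of the block $\omega_0^D=(\omega(0),\dots,\omega(D))$. It has a unique expansion $\mathcal H=\sum_A\widehat{\mathcal H}(A)\,m_A$, and it defines a unique stationary Gibbs distribution.

A Markov chain with positive transition probabilities has the *normalized potential* $\phi=\log P[\omega(D)\mid\omega_0^{D-1}]$. The Gibbs distribution of $\phi$ is the stationary law of the chain.

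### Counting the terms of a potential

Two potentials are *equivalent* if they have the same Gibbs distribution. We use the following standard criterion [1,15]. Regard the two potentials as having a common memory $D'$. They are equivalent if and only if their difference is
$$
\xi(\omega_1^{D'})-\xi(\omega_0^{D'-1})+\text{constant}\tag{1}
$$
for some function $\xi$.

Group the nonempty masks into classes under time translation. For a class $\mathcal C$, set $h_{\mathcal C}=\sum_{A\in\mathcal C}\widehat\phi(A)$. The canonical potential of [1] has one monomial from each class, with coefficient $h_{\mathcal C}$. Define
$$
\mathcal N=\#\{\mathcal C: h_{\mathcal C}\neq0\}.
$$
The next fact is the minimality property of [1], in the form we need.

**Lemma 1.** *The least number of nonconstant monomials in a potential equivalent to $\phi$, of any finite memory, is $\mathcal N$. If a mask $A$ contains a site at time $0$ and a site at time $D$, its class has coefficient $\widehat\phi(A)$.*

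*Proof.* Expand $\xi$ in (1) into monomials. Each nonconstant one contributes opposite coefficients to two masks of the same class. Thus all potentials equivalent to $\phi$ have the same class sums, and each nonzero sum requires a monomial. Translating a monomial changes a potential by a function of the form (1), so the canonical potential attains the bound. A mask meeting times $0$ and $D$ has no other translate inside $\{0,\dots,D\}$, which gives the last assertion. ∎

### Coefficients as finite differences

Let $E$ be a finite set, let $(w_e)_{e\in E}$ be real weights, and put $w(S)=\sum_{e\in S}w_e$. For a function $g$ on $\mathbb R$, write
$$
\Delta_vg(t)=g(t+v)-g(t),\qquad \Delta_S=\prod_{e\in S}\Delta_{w_e}.
$$
Consider the function on $\{0,1\}^E$ given by
$$
f(x)=g\Big(b+\sum_{e\in E}w_ex_e\Big).\tag{2}
$$
By Möbius inversion, its coefficients are $\widehat f(S)=\Delta_Sg(b)$. Since $1+\Delta_v$ is translation by $v$, we also have, for $V$ disjoint from $S$,
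$$
\Delta_Sg\big(b+w(V)\big)=\sum_{V'\subseteq V}\widehat f(S\cup V').\tag{3}
$$

## III. METHOD

By (3), if many coefficients vanish then some $\Delta_Sg$ has many zeros. We bound these zeros for
$$
g(t)=\log\frac{\Phi(t)}{1-\Phi(t)},
$$
where $\Phi$ is the standard Gaussian distribution function. The function $g$ is odd, real analytic and strictly increasing.

Counting zeros from upper and lower growth estimates, through Jensen's formula, is classical; see for example [13]. The difficulty is to obtain a lower estimate for all steps and all locations. Lower bounds on the derivatives of some meromorphic activation functions are known at almost every point [14], but here no exceptional set can be discarded.

### Derivatives of the Gaussian log-odds

**Lemma 2.** *There is an absolute constant $B_0\ge1$ such that, for all real $t$ and all $q\ge3$,*
$$
|g^{(q)}(t)|\le q!\,\Big(\frac{B_0}{1+|t|}\Big)^q .
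$$

*Proof.* By symmetry take $t\ge0$. On $[0,4]$ the bound follows from analyticity and Cauchy's estimate. Let $t\ge4$ and $|z-t|\le t/4$, so that $\operatorname{Re}z\ge3$ and $\operatorname{Re}z^2\ge t^2/2$. We have
$$
1-\Phi(z)=\Phi'(z)\int_0^\infty e^{-zs-s^2/2}\,ds=\frac{\Phi'(z)}{z}\big(1-\epsilon(z)\big),
\qquad
\epsilon(z)=\int_0^\infty s\,e^{-zs-s^2/2}\,ds .
$$
Here $|\epsilon(z)|\le1/9$, and hence $|1-\Phi(z)|\le1/2$. Therefore
$$
g(z)-\frac{z^2}{2}-\log t=\log\Phi(z)+\log\sqrt{2\pi}+\log\frac zt-\log\big(1-\epsilon(z)\big)
$$
is holomorphic on this disc and bounded by an absolute constant. Cauchy's estimate gives the result. ∎

The next lemma shows that this bound has the right form at every scale and every order.

**Lemma 3.** *There is an absolute constant $\eta\in(0,1)$ such that, for all $\rho\ge1$ and all $q\ge3$,*
$$
\max_{t\in[\rho,2\rho]}|g^{(q)}(t)|\ \ge\ q!\,(\eta/\rho)^q .
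$$

*Proof.* We use Bernstein's growth inequality [16]. If $Q$ is a polynomial of degree at most $p$, then
$$
\max_{|z|\le R\rho}|Q(z)|\le(4R+7)^p\max_{[\rho,2\rho]}|Q|.\tag{4}
$$
The same holds with $[-2\rho,-\rho]$ on the right.

We also use the hazard rate $\lambda=\Phi'/(1-\Phi)$, which satisfies
$$
g'(t)=\lambda(t)+\lambda(-t),\qquad \lambda'=\lambda(\lambda-t).
$$
The classical Mills ratio bounds [17] are $t<\lambda(t)<t+1/t$ for $t>0$. For $t\geq0$ we have $\lambda(-t)\le2\Phi'(t)\le e^{-t^2/2}$. Moreover,
$$
2\lambda(t)-t\ge 3/4\qquad\text{for all real }t.\tag{5}
$$
Indeed, for $t\ge0$ the left side is at least $\lambda(t)\ge\lambda(0)=\sqrt{2/\pi}$. For $t\le0$ it is at least $2\Phi'(t)+|t|\ge2\Phi'(0)=\sqrt{2/\pi}$, because $|2\Phi''|\le1$.

Take $3\eta\le15^{-5}$; a second condition on $\eta$ appears below. Suppose that the conclusion fails for some $\rho$ and $q$. Let $P$ be the Taylor polynomial of $g'$ at $\rho$, of degree $q-2$, and put $\varepsilon=(3\eta)^q\ge q^2\eta^q$. Taylor's formula gives
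$$
|g'-P|\le\varepsilon/\rho,\qquad |g''-P'|\le\varepsilon/\rho^2\qquad\text{on }[\rho,2\rho].\tag{6}
$$

**Case 1: $\rho^2\ge60q$.** Set
$$
y=P-\lambda,\qquad \delta=\varepsilon+3\rho e^{-\rho^2/2}.
$$
Since $3\rho e^{-\rho^2/2}\le3e^{-\rho^2/4}\le15^{-5q}$, we have $\delta\le15^{-4q}$. On $[\rho,2\rho]$,
$$
\lambda(-t)\le e^{-\rho^2/2},\qquad |\lambda'(-t)|\le3\rho e^{-\rho^2/2}.
$$
Hence (6) gives $|y|\le\delta/\rho$ and $|y'|\le\delta$ on that interval.

The polynomial $Q=P'-P(P-t)$ has degree at most $2q$. By the differential equation for $\lambda$, on the whole real line,
$$
y'=(y+2\lambda-t)\,y+Q.\tag{7}
$$
On $[\rho,2\rho]$ we have $|y+2\lambda-t|\le5\rho$, so $|Q|\le6\delta$ there. By (4),
$$
|Q|\le\delta_1:=6\cdot15^{2q}\delta<1/16\qquad\text{on }[-2\rho,2\rho].
$$

We claim that $|y|<4\delta_1$ on $[-2\rho,\rho]$. This holds at $\rho$. If the claim fails, let $t$ be the largest point of this interval where $|y(t)|=4\delta_1$. By (5), $y+2\lambda-t\ge1/2$ at that point. By (7), $y'(t)$ is then nonzero and has the sign of $y(t)$. So $|y|>4\delta_1$ immediately to the right of $t$, a contradiction.

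On $[-2\rho,-\rho]$ we have $\lambda\le e^{-\rho^2/2}\le\delta_1$, and thus $|P|\le5\delta_1$. Applying (4) again,
$$
|P(\rho)|\le15^q\cdot5\delta_1\le30\cdot15^{-q}<1 .
$$
This contradicts $P(\rho)=g'(\rho)>\rho\ge1$.

**Case 2: $\rho^2<60q$.** By Picard's theorem the nonconstant entire function $\Phi$ takes the value $0$ or $1$ at some point $z_0\in\mathbb C$. Fix such a point and put $R=|z_0|+3$. The entire function
$$
\Psi=\Phi'-P\,\Phi\,(1-\Phi)
$$
satisfies $\Psi(z_0)=\Phi'(z_0)\neq0$. On the real line it equals $\Phi(1-\Phi)(g'-P)$, so $|\Psi|\le\varepsilon$ on $[\rho,2\rho]$.

On $[\rho,2\rho]$ we also have $|P|\le5\rho$. Use (4) for $P$, together with
$$
|\Phi'(z)|\le e^{|z|^2/2},\qquad |\Phi(z)|,\ |1-\Phi(z)|\le1+|z|e^{|z|^2/2}.
$$
Since $\rho^2<60q$, we get $|\Psi|\le C_1^q$ on $|z|\le R\rho$, for an absolute constant $C_1\ge1$.

Apply the two-constants theorem [16] to $\zeta\mapsto\Psi(\rho\zeta)$ in the disc $|\zeta|<R$ slit along $[1,2]$. The harmonic measure of the slit, extended by $1$ on the slit, has a positive minimum $\alpha$ on $|\zeta|\le|z_0|$. This $\alpha$ is an absolute constant. Taking $\zeta=z_0/\rho$ gives
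$$
|\Phi'(z_0)|\le\varepsilon^\alpha C_1^q=\big((3\eta)^\alpha C_1\big)^q .
$$
This is impossible if we choose $\eta$ so that $(3\eta)^\alpha C_1<\min(1,|\Phi'(z_0)|)$. ∎

### Zeros of finite differences

**Proposition 1.** *For every $\Lambda\ge1$ there is an integer $K(\Lambda)\ge1$ with the following property. Let $J$ be a compact interval with*
$$
|J|\le\Lambda\big(1+\operatorname{dist}(0,J)\big),
$$
*and let $w_1,\dots,w_m$ be nonzero reals, $m\ge1$. Then fewer than $K(\Lambda)\,m$ real numbers $t$ satisfy both*
$$
t+w(A)\in J\ \text{ for all }A\subseteq\{1,\dots,m\},\qquad\text{and}\qquad\Delta_{w_1}\cdots\Delta_{w_m}g(t)=0 .
$$

*Proof.* We may assume that such a $t$ exists, so that $\sum_j|w_j|\le|J|$.

**Step 1: rescaling.** Since $g$ is odd, we may assume $\max J\ge0$. Put
$$
a=\min J,\qquad \rho=1+\max(a,0).
$$
Then $|J|\le\Lambda\rho$ and $a\ge-\Lambda$. Define $\psi(u)=g(a+\rho u)$ and $v_j=|w_j|/\rho$, so that $\sum_jv_j\le\Lambda$.

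The identity $\Delta_{-v}g(t)=-\Delta_vg(t-v)$ removes the negative steps. It shows that it suffices to bound the number of zeros of $\Delta_{v_1}\cdots\Delta_{v_m}\psi$ in $[0,\Lambda]$.

For $u\ge0$ we have $1+|a+\rho u|\ge\rho(1+u)/(1+\Lambda)$. Also $[\rho,2\rho]\subset[a,\infty)$. With $B=(1+\Lambda)B_0$, Lemmas 2 and 3 give, for all $q\ge3$ and $u\ge0$,
$$
|\psi^{(q)}(u)|\le q!\Big(\frac{B}{1+u}\Big)^q,\qquad\sup_{[0,\infty)}|\psi^{(q)}|\ge q!\,\eta^q.\tag{8}
$$

**Step 2: an upper estimate.** Set $q=m+2$ and $p=m+q=2m+2$, and define
$$
G(u)=\frac{\Delta_{v_1}\cdots\Delta_{v_m}\psi^{(q)}(u)}{p!\,v_1\cdots v_m}
=\frac1{p!}\int_{[0,1]^m}\psi^{(p)}\Big(u+\sum_js_jv_j\Big)\,ds .
$$
By (8), for $u\ge0$ and $i\ge0$,
$$
\frac{|G^{(i)}(u)|}{i!}\le\binom{p+i}{i}\Big(\frac B{1+u}\Big)^{p+i}.\tag{9}
$$
Summing Taylor series, we see that $G$ extends holomorphically to
$$
\Omega=\{z:\operatorname{dist}(z,[0,\infty))<1/(2B)\},
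$$
and that $|G|\le2(2B)^p$ on $\Omega$.

**Step 3: a lower estimate.** We undo the differences by summation. For $M\geq1$, telescoping gives
$$
\sum_{\mathbf i\in\{0,\dots,M-1\}^m}\Delta_{v_1}\cdots\Delta_{v_m}\psi^{(q)}(u+\mathbf i\cdot\mathbf v)
=\Delta_{Mv_1}\cdots\Delta_{Mv_m}\psi^{(q)}(u).
$$
As $M\to\infty$ the right side tends to $(-1)^m\psi^{(q)}(u)$, since $\psi^{(q)}$ vanishes at infinity. Put
$$
\Gamma=\sup_{u\ge0}(1+u)^{m+1}|G(u)|,
$$
which is finite by (9). For $u\ge0$ we obtain
$$
|\psi^{(q)}(u)|\le p!\,\Gamma\;v_1\cdots v_m\sum_{\mathbf i\in\mathbb Z_{\ge0}^m}(1+\mathbf i\cdot\mathbf v)^{-m-1}.
$$
On the box $\prod_j[i_jv_j,(i_j+1)v_j)$ we have $1+\sum_jy_j\le(1+\Lambda)(1+\mathbf i\cdot\mathbf v)$. Consequently
$$
v_1\cdots v_m\sum_{\mathbf i}(1+\mathbf i\cdot\mathbf v)^{-m-1}
\le(1+\Lambda)^{m+1}\int_{\mathbb R_+^m}\frac{dy}{(1+\sum_jy_j)^{m+1}}
=\frac{(1+\Lambda)^{m+1}}{m!}.
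$$
The individual steps have disappeared from the bound. Combining it with the second inequality of (8),
$$
\Gamma\ \ge\ \frac{m!\,q!}{p!}\,\frac{\eta^q}{(1+\Lambda)^{m+1}}\ \ge\ \beta^p,\qquad\text{where }\beta=\frac{\eta}{2(1+\Lambda)}.
$$

On the other hand $m+1=p/2$, so (9) gives
$$
(1+u)^{m+1}|G(u)|\le B^p(1+u)^{-p/2}.
$$
The supremum $\Gamma$ is therefore attained at a point $u_0$ with $1+u_0\le U:=(B/\beta)^2$. At that point $|G(u_0)|\ge(\beta/U)^p$.

**Step 4: counting.** The simply connected domain $\Omega$ and its compact subset $I=[0,\max(U,\Lambda)]$ depend only on $\Lambda$. Map $\Omega$ conformally onto the unit disc, sending $u_0$ to $0$. Since $I$ has finite hyperbolic diameter in $\Omega$, its image lies in a centred disc of radius $r<1$ depending only on $\Lambda$. By Jensen's formula, the number $Z$ of zeros of $G$ in $I$ satisfies
$$
Z\log\frac1r\le\log\frac{\sup_\Omega|G|}{|G(u_0)|}\le\log2+p\log\frac{2BU}{\beta}.
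$$
By Rolle's theorem, $\Delta_{v_1}\cdots\Delta_{v_m}\psi$ has at most $Z+q$ distinct zeros in $[0,\Lambda]$. Since $p\le4m$ and $q\le3m$, the proposition follows. ∎

### From zeros to monomials

Let $f$ be as in (2), with all $w_e\ne0$. Write $\|S\|=\sum_{e\in S}|w_e|$. Let $\Sigma(T)$ be the number of distinct values of $w(T')$ for $T'\subseteq T$.

Changing the sign of a weight only translates the set of subset sums. Thus $\Sigma(T)$ depends only on the magnitudes $|w_e|$. In particular $\Sigma(T)\ge|T|+1$.

**Proposition 2.** *Let $F$ and $T$ be disjoint subsets of $E$, and let $\Lambda\ge1$. Assume one of the following:*

*(a) $\|F\cup T\|\le\kappa\|E\|$, where $\kappa<1/2$ and $\kappa/(1/2-\kappa)\le\Lambda$;*

*(b) $\|E\|\le\Lambda$.*

*If $\Sigma(T)\ge K(\Lambda)|F|$, then for every nonempty $S\subseteq F$ there is a set $S'\subseteq E$ with $S'\cap F=S$ and $\widehat f(S')\ne0$. This holds for every $b$.*

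*Proof.* The values of $b+\sum_ew_ex_e$ span an interval of length $\|E\|$. One endpoint $t^*$ satisfies $|t^*|\ge\|E\|/2$, and it is attained at a vertex $x^*$. Let $J$ be the interval spanned by the values at those vertices that agree with $x^*$ outside $F\cup T$. Then $t^*\in J$ and $|J|=\|F\cup T\|$.

Under (a), $\operatorname{dist}(0,J)\ge(1/2-\kappa)\|E\|$. Under (b), $|J|\le\Lambda$. In both cases $J$ satisfies the hypothesis of Proposition 1.

Let $V_0=\{e\notin F\cup T:x^*_e=1\}$. The points $t=b+w(V_0\cup T')$, with $T'\subseteq T$, take at least $K(\Lambda)|S|$ distinct values. Each satisfies $t+w(A)\in J$ for all $A\subseteq S$. By Proposition 1, $\Delta_Sg(t)\neq0$ at one of them. By (3), $\widehat f(S\cup V')\ne0$ for some $V'\subseteq V_0\cup T$, and such a $V'$ is disjoint from $F$. ∎

## IV. THE DISCRETE TIME LEAKY INTEGRATE AND FIRE MODEL

### The normalized potential

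We use the finite memory potential of [1, Section IV], which comes from [5]. Its parameters are a memory depth $D\ge1$, a leak rate $\gamma\in(0,1)$, a noise amplitude $\sigma_B>0$, a threshold $\theta$, constant stimuli $I_k$ and synaptic weights $W_{kj}$.

Let $\tau_k$ be the last time in $\{0,\dots,D-1\}$ at which neuron $k$ fires, with $\tau_k=0$ if there is none. Put
$$
Y_k=\frac1{\sigma_k}\Big(\sum_jW_{kj}\sum_{n=\tau_k}^{D-1}\gamma^{D-1-n}\omega_j(n)+I_k\frac{1-\gamma^{D-\tau_k}}{1-\gamma}-\theta\Big),
\qquad
\sigma_k^2=\sigma_B^2\,\frac{1-\gamma^{2(D-\tau_k)}}{1-\gamma^2}.
$$
Given the past, the neurons fire independently at time $D$, with probabilities $\Phi(Y_k)$. Hence
$$
\phi=\sum_{k=1}^N\Big[\omega_k(D)\,g(Y_k)+\log\big(1-\Phi(Y_k)\big)\Big].\tag{10}
$$
The *in-degree* $d_k$ is the number of $j\ne k$ with $W_{kj}\neq0$. The network is *fully connected* if every $d_k$ equals $N-1$. The self-connections $W_{kk}$ are arbitrary.

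The quantity $Y_k$ depends on at most $(d_k+1)D$ spike variables, and no monomial of (10) contains two sites at time $D$. Therefore
$$
\mathcal N\le2\sum_k2^{(d_k+1)D}\qquad\text{and}\qquad\mathcal N\le(N+1)2^{ND}.\tag{11}
$$
In particular, a mask with a spike at time $0$ and two spikes at time $D$ has coefficient zero for all weights. The statement in [1] that generically no coefficient vanishes must be amended accordingly.

### The terms contributed by one neuron

Fix a neuron $k$ with $d=d_k\ge1$. Its $dD$ input sites form the set
$$
E=\{(j,n):j\ne k,\ W_{kj}\ne0,\ 0\le n\le D-1\}.
$$
Call $D-1-n$ the *age* of the site $(j,n)$. Let $\sigma\ge\sigma_B$ be the value of $\sigma_k$ when $\tau_k=0$. Define $f$ by (2), with
$$
w_{(j,n)}=\frac{W_{kj}\,\gamma^{D-1-n}}{\sigma},\qquad b=\frac1\sigma\Big(I_k\frac{1-\gamma^D}{1-\gamma}-\theta\Big).
$$
Finally, let
$$
\mathcal N_k=2^{D-1}\cdot\#\{S\subseteq E:\ S\text{ contains a site at time }0,\ \widehat f(S)\ne0\}.
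$$
We write $\sum'_k$ for a sum over the neurons with $d_k\ge1$.

**Lemma 4.** $\mathcal N\ge\sum'_k\mathcal N_k$.

*Proof.* Let $S\subseteq E$ contain a site at time $0$, and let $A\subseteq\{(k,1),\dots,(k,D-1)\}$. By Lemma 1 and (10), the canonical coefficient of the mask $S\cup A\cup\{(k,D)\}$ equals the coefficient of $m_{S\cup A}$ in $g(Y_k)$.

This mask does not contain $(k,0)$, so we may set $\omega_k(0)=0$. With $\Pi=\prod_{n=1}^{D-1}(1-\omega_k(n))$, we then have
$$
g(Y_k)=\Pi\,f+(1-\Pi)\,g(Y_k).
$$
The last term does not depend on $\omega(0)$, because it vanishes unless $\tau_k\ge1$. The coefficient is therefore $(-1)^{|A|}\widehat f(S)$.

There are $2^{D-1}$ choices of $A$. Different triples $(k,S,A)$ give different masks, and these lie in different classes because each spans the whole window. ∎

We will use two consequences of the definition of $\mathcal N_k$. First, $g$ is strictly increasing, so every singleton has a nonzero coefficient and
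$$
\mathcal N_k\ge2^{D-1}.\tag{12}
$$
Second, suppose that Proposition 2 applies to a set $F$ containing a site at time $0$. Half of the subsets of $F$ contain that site, and different subsets $S$ yield different sets $S'$. Hence
$$
\mathcal N_k\ge2^{D+|F|-2}.\tag{13}
$$

### A lower bound at every memory depth

**Theorem 1.** *There is an absolute constant $c\in(0,1)$ such that every network (10) satisfies*
$$
\frac18\,{\sum_k}'\,2^{(cd_k+1)D}\ \le\ \mathcal N\ \le\ 2\sum_k2^{(d_k+1)D}.
$$
*In particular, $\mathcal N\ge2^{cND}/8$ for every fully connected network with $N\ge2$.*

*Proof.* The upper bound is (11). Put $K=K(2)$ and $c=1/(3K+3)$, and fix $k$ with $d=d_k\geq1$.

Order $E$ by increasing $|w_e|$. The minimum is attained at time $0$, and we put such a site first. Let
$$
u=\lfloor dD/3\rfloor,\qquad s=\Big\lfloor\frac{u+1}{K+1}\Big\rfloor>c\,dD-1 .
$$
If $s=0$, then $c\,dD<1$, and (12) gives $\mathcal N_k\ge2^{(cd+1)D-3}$.

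Otherwise let $F$ consist of the first $s$ sites and $T$ of the next $u-s$. Then $\|F\cup T\|\le\|E\|/3$ and $\Sigma(T)\ge u-s+1\ge Ks$. Proposition 2(a) applies with $\kappa=1/3$ and $\Lambda=2$. By (13),
$$
\mathcal N_k\ge2^{D+s-2}\ge2^{(cd+1)D-3}.
$$
Lemma 4 completes the proof. ∎

### The sharp exponent for long memory

Recall that $\ell$ is the least positive integer with $\gamma^\ell<1/2$. For the value $\gamma=0.2$ simulated in [1], $\ell=1$.

The leak provides small sets $T$ with many subset sums. Let $j_0$ be an input neuron of $k$ for which $|W_{kj}|$ is smallest, and put $w_*=|W_{kj_0}|/\sigma$. For $r\ge1$ with $r\ell\le D-2$, let $T_r$ consist of the sites of $j_0$ with ages $\ell,2\ell,\dots,r\ell$. No site of $T_r$ is at time $0$.

The magnitudes of the weights in $T_r$ are $w_*\gamma^{i\ell}$, for $1\le i\le r$. Each exceeds the sum of all the following ones, and their total is less than $w_*$. Thus
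$$
\text{these magnitudes have }2^r\text{ distinct subset sums, all in }[0,w_*).\tag{14}
$$

**Theorem 2.** *For each $\gamma\in(0,1)$ there are constants $C_\gamma$ and $D_\gamma$ such that every network (10) with leak rate $\gamma$ and $D\ge D_\gamma$ satisfies*
$$
\mathcal N\ \ge\ \frac1{C_\gamma D}\,{\sum_k}'\,2^{(d_k+1)D-\ell d_k}.
$$
*In particular, for fully connected networks with $N\ge2$ and $D\ge D_\gamma$,*
$$
\frac{2^{N(D-\ell)}}{C_\gamma D}\le\mathcal N\le(N+1)2^{ND}.
$$

*Proof.* Put
$$
\delta=\tfrac12\big(\tfrac12-\gamma^\ell\big),\qquad K=K\big(1/(2\delta)\big),\qquad r=\lceil\log_2(KD/\delta)\rceil .
$$
Choose $D_\gamma$ so that $r\ell\le D-2$ for all $D\ge D_\gamma$. Fix $k$ with $d=d_k\geq1$.

Let $T^0$ consist of the $\lfloor\delta d\rfloor$ sites of age $0$ with the smallest $|w_e|$. Let $T=T^0\cup T_r$. Let $F$ consist of all sites of age at least $\ell$ that are not in $T_r$. Then $|F|=d(D-\ell)-r$, and $F$ contains all sites of $E$ at time $0$.

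The sites of age at least $\ell$ have total magnitude at most $\gamma^\ell\|E\|$. Also $\|T^0\|\le\delta\|E\|$. Hence
$$
\|F\cup T\|\le(1/2-\delta)\|E\|,
$$
and condition (a) of Proposition 2 holds with $\kappa=1/2-\delta$ and $\Lambda=1/(2\delta)$.

The successive partial sums of the magnitudes in $T^0$, starting from $0$, are $\lfloor\delta d\rfloor+1$ numbers with gaps at least $w_*$. Adding the sums in (14) to them produces distinct values. Therefore
$$
\Sigma(T)\ge\delta d\,2^r\ge KdD\ge K|F|.
$$
By (13) and $2^r\le2KD/\delta$,
$$
\mathcal N_k\ge2^{D+d(D-\ell)-r-2}\ge\frac{\delta}{8KD}\,2^{(d+1)D-\ell d}.
$$
Lemma 4 gives the theorem with $C_\gamma=8K/\delta$. ∎

At fixed $\gamma$, it follows that $\log_2\mathcal N/(ND)\to1$ as $D\to\infty$. The convergence is uniform over all fully connected networks with $N\ge2$, including their size, weights, stimuli and noise level.

### Bounded total input

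In Theorem 2 the most recent spikes are used to move the argument of $g$ away from the origin. This is unnecessary when the total input is bounded, as it is for weights of order $1/N$ at fixed noise.

**Theorem 3.** *Let $\Lambda\ge1$ and $K=K(\Lambda)$. Suppose that a network (10) satisfies*
$$
\sum_{j\ne k}|W_{kj}|\le\Lambda(1-\gamma)\sigma_B\qquad\text{for every }k .
$$

*(i) If $D\ge2+\ell\lceil\log_2(KND)\rceil$, then*
$$
\mathcal N\ge{\sum_k}'\ \frac{2^{(d_k+1)D}}{8Kd_kD}.
$$
*In particular, $\mathcal N\ge2^{ND}/(8KD)$ if the network is fully connected and $N\ge2$.*

*(ii) Suppose that, for each $k$, the nonzero magnitudes $|W_{kj}|$, $j\neq k$, are pairwise distinct. Then, for every $D\ge1$,*
$$
\mathcal N\ge{\sum_k}'\ 2^{(d_k+1)D-C\sqrt{d_kD}},
$$
*where $C$ depends only on $\gamma$ and $\Lambda$.*

*Proof.* Fix $k$ with $d=d_k\geq1$. The hypothesis gives $\|E\|\le\Lambda$, which is condition (b) of Proposition 2. Put $M=dD$ and $r=\lceil\log_2(KM)\rceil$, replacing $r$ by $1$ if $KM=1$. In all cases $KM\le2^r\le2KM$.

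Suppose first that $2+r\ell\le D$. Take $T=T_r$ and $F=E\setminus T$. By (14), $\Sigma(T)=2^r\ge K|F|$. By (13),
$$
\mathcal N_k\ge2^{D+M-r-2}\ge\frac{2^{(d+1)D}}{8KM}.
$$
This proves (i), and it proves the bound needed for (ii) in this case.

Suppose now that $D<2+r\ell$ and that the magnitudes are distinct. Then $d>M/(2+r\ell)$. Once $M$ exceeds a constant $M_0(\gamma,\Lambda)$, it follows that $d>t:=\lceil\sqrt{2KM}\,\rceil$. Let $T$ consist of $t$ sites of age $0$, and let $F=E\setminus T$. The set $F$ contains a site at time $0$.

Distinct numbers $0<y_1<\dots<y_t$ have at least $1+t(t+1)/2$ subset sums. Indeed, adjoining $y_i$ creates at least $i$ new sums, namely $y_1+\dots+y_i$ and the sums obtained from it by omitting one $y_j$ with $j<i$. Thus $\Sigma(T)\ge KM$, and (13) gives $\mathcal N_k\ge2^{(d+1)D-t-2}$.

For $M\le M_0$, use (12) and enlarge $C$. Lemma 4 completes the proof. ∎

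## V. A TUNED LOGISTIC NETWORK AND CONCLUSION

The lower bounds come from the terms $\omega_k(D)g(Y_k)$, which no other neuron can cancel. In a Generalized Linear Model with logistic nonlinearity, the log-odds are linear in the past spikes. All higher order terms then come from the normalization, where different neurons can cancel one another. We show that the cancellation can be complete.

Logistic units with staggered biases are known to sum approximately to a linear function over a range of inputs [11]. Sums of the functions $\log(1+e^t)$ have been used to approximate symmetric functions [12] and polynomials [9,10]. We start from the same idea. The additional point is that the identity can be made exact, at finite weights, using only the $N$ neurons of the network.

**Theorem 4.** *Let $w\ge3$. Let $a_{jn}$, for $1\le j\le N$ and $0\le n\le D-1$, be nonnegative integers with sum $N$, and put $s=\sum_{j,n}a_{jn}\omega_j(n)$. Consider the network in which, given the past, the neurons fire independently with probabilities $1/(1+e^{-b_k-ws})$. There are biases $b_k\in[-wk,-w(k-1)]$ for which*
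$$
\phi=\text{constant}+\sum_{k=1}^N\omega_k(D)\,(b_k+ws)-\frac w2s^2 .
$$
*In particular, this potential has degree two.*

*Proof.* Write $L(t)=\log(1+e^t)$ and $b_k=-w\vartheta_k$. Then
$$
\phi=\sum_k\omega_k(D)(b_k+ws)-\sum_kL\big(w(s-\vartheta_k)\big),\qquad s\in\{0,\dots,N\}.
$$
It suffices to make the last sum increase by $w(i-\frac12)$ from $s=i-1$ to $s=i$, for each $i=1,\dots,N$. Introduce the increasing function
$$
\chi(u)=\frac{L(wu)-L(w(u-1))}{w}.
$$
We must solve the $N$ equations
$$
\Xi_i(\vartheta):=\sum_{k=1}^N\chi(i-\vartheta_k)-\Big(i-\frac12\Big)=0
$$
in the box $\prod_k[k-1,k]$.

Put $\epsilon=L(-w)/w$. Using $L(t)=t+L(-t)$ and telescoping, we find
$$
\chi(1)-\chi(0)=1-\frac{2\log2}{w}+2\epsilon,
$$
$$
\sum_{k=1}^N\chi(i-k+1)\le i+\epsilon,\qquad\sum_{k=1}^N\chi(i-k)\ge i-1-\epsilon .
$$
On the face $\vartheta_i=i$, monotonicity gives
$$
\Xi_i\le(i+\epsilon)-\big(\chi(1)-\chi(0)\big)-\Big(i-\frac12\Big)=-\frac12+\frac{2\log2}{w}-\epsilon<0,
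$$
because $w\geq3>4\log2$. On the face $\vartheta_i=i-1$, it gives
$$
\Xi_i\ge(i-1-\epsilon)+\big(\chi(1)-\chi(0)\big)-\Big(i-\frac12\Big)=\frac12-\frac{2\log2}{w}+\epsilon>0 .
$$
The Poincaré–Miranda theorem [18] states that a continuous map on a box has a zero if, for each $i$, its $i$-th component has opposite signs on the two faces normal to the $i$-th axis. It provides the required $\vartheta$. ∎

Take $D=1$ and $a_{j0}=1$ for all $j$. The network is fully connected, and every synaptic weight, including the self-connections, equals $w$. Its canonical potential is
$$
\mathcal H=\sum_k\Big(b_k-\frac w2\Big)\omega_k(1)+w\sum_{k,j}\omega_k(1)\omega_j(0)-w\sum_{i<j}\omega_i(1)\omega_j(1).
$$
Thus $\mathcal N=O(N^2)$. By Theorem 1, every Integrate-and-Fire network (10) on the same graph needs exponentially many terms.

The tuning of the biases is essential. For arbitrary biases, a mask of $m\ge3$ simultaneous spikes has canonical coefficient $-\sum_k\Delta_w^mL(b_k)$. This analytic function is not identically zero, since $\Delta_w^mL(b)\sim e^b(e^w-1)^m$ as $b\to-\infty$. For almost every choice of biases, all these coefficients are therefore nonzero.

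The hope for exact sparsity raised in [1] thus has different outcomes in two standard models. In the logistic model, a non-generic choice of biases can reduce exponentially many terms to quadratically many. In the Integrate-and-Fire model (10), the number of terms is exponential in the largest in-degree times the memory depth, for every choice of parameters. If such a network has a short exact potential, then each neuron must have few inputs.

Our results have limits. They count nonzero coefficients in the monomial expansion and do not say that these coefficients are large, so they leave room for good approximations with few terms. The constants $c$, $C_\gamma$ and $D_\gamma$ have not been optimized. Finally, at fixed $D$ we obtain the sharp exponent only under the hypotheses of Theorem 3(ii). We do not know whether $\log_2\mathcal N/(ND)\to1$ as $N\to\infty$ for all fully connected Integrate-and-Fire networks of a fixed memory depth.
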